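\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\col}{\mathrm{col}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Eigenvalues and In-Degrees in Partially Observed\\ Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If no vertex of a linear Bayesian network has more than $d$ parents, the eigenvalues of its normalized inverse covariance matrix $\Omega$ are at most $d+1$. \citet{dta2} use this fact to test sparsity, but it presumes that every variable has been measured. We ask what the eigenvalues say about the in-degrees $d_1\ge d_2\ge\cdots$ when $h$ variables are hidden and $\Omega$ is computed from the rest. We prove that
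\[
\sum_{i=a}^{b}(\lambda_i-2)\ \le\ \sum_{i=a}^{b+h}(d_i-1)_+\qquad\text{for all } a\le b .
\]
In particular, the total excess of the spectrum over $d+1$ is at most $h(d-1)$, and its total excess over $2$ is at most the reticulation number of the graph, however many variables are hidden. Both bounds are sharp. When $h$ is unrestricted, the inequalities characterize the possible lists of eigenvalues above $2$, up to two additional parents for each vertex that has more than one. For each fixed network we also find the closed convex hull of the spectra obtained by varying the error variances, which is an explicit polytope with integer vertices. The results give finite-sample lower confidence bounds for the numbers of reticulations and hidden variables, without structure discovery.
\end{abstract}

\section{Introduction}

A linear Bayesian network (BN) describes each of a set of variables as a linear function of its parents in a directed acyclic graph (DAG), plus noise. Methods for learning the DAG often rest on an assumed limit on the number of parents. \citet{dta1,dta2} showed that such a limit can be checked before any graph is fitted. The largest eigenvalue of the normalized inverse covariance matrix $\Omega$ is at most one more than the maximum in-degree, so a large eigenvalue is evidence of a vertex with many parents.

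That argument takes the measured variables to be the whole network. In the psoriasis study analyzed by \citet{dta2}, the measured variables are the expression levels of 22 genes, and other genes presumably take part in their regulation. Leaving variables out can make the inverse covariance matrix dense and can shrink its diagonal by arbitrarily large factors. The bound then fails: with at most two parents per vertex, the observed $\Omega$ can have an arbitrarily large eigenvalue.

In this paper we ask what the spectrum of the observed $\Omega$ still says about the in-degrees of the complete network. The answer is that hiding variables lets different vertices pool their parents into one eigenvalue, but does not increase the total. Each parent of a vertex beyond its first accounts for at most one unit of spectrum above $2$, and each hidden variable brings at most one more vertex into the pool. We also prove a converse, and we give an exact description of all convex constraints on the spectrum of a given network. The population results need no assumption of faithfulness or normality, and none about where the hidden variables lie.

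An investigator can use these results in two ways. With no knowledge of the hidden variables, the spectrum gives a lower bound on the number of edges that must be removed to leave every vertex with at most one parent. With an assumed limit on the in-degree, it gives a lower bound on the number of variables that were missed.

Section 2 contains definitions, earlier work and the tools we cite. Section 3 states the results, Section 4 gives three examples, and Section 5 discusses limitations. The proofs are in Appendix A.

\section{Background}

This section defines the model, reviews related bounds, and records some standard facts.

\subsection{Partially Observed Linear Bayesian Networks}

\begin{dfn}
Let $G$ be a DAG on a vertex set $V$, and let $A$ be a real matrix of edge weights, with $A_{ik}=0$ unless $i$ belongs to the set $pa(k)$ of parents of $k$. A \textit{linear BN} on $G$ is a random vector satisfying $X=A^TX+\epsilon$, where the $\epsilon_k$ are independent with mean $0$ and variances $\sigma_k^2>0$. In a \textit{partially observed} linear BN, $V$ is divided into the observed vertices $O=\{1,\dots,p\}$ and a set $H$ of $h\ge0$ hidden vertices.
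\end{dfn}

\begin{dfn}
Let $\Sigma=\Cov(X_O)$ and $P=\Sigma^{-1}$, and let $D=\dg P$ be the diagonal part of $P$. The \textit{normalized inverse covariance matrix} is $\Omega=D^{-1/2}PD^{-1/2}$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ have sum $p$, and we call $\lambda=(\lambda_1,\dots,\lambda_p)$ the \textit{spectrum} of the network.
\end{dfn}

\begin{dfn}
We write $d_1\ge\dots\ge d_{p+h}$ for the in-degrees of all the vertices, hidden ones included, and $\nabla_G=d_1$. A \textit{reticulation} is a vertex with at least two parents. With $x_+=\max(x,0)$, the \textit{reticulation number} is
\[
r(G)=\sum_i(d_i-1)_+ .
\]
It is the least number of edges whose removal leaves every in-degree at most $1$.
\end{dfn}

The last two terms come from phylogenetics. In Gaussian models of population history such as that of \citet{pp}, $r(G)$ counts admixture events.

\begin{dfn}
Let $B=I-A$. The \textit{total effect matrix} $M$ is the $p\times(p+h)$ matrix formed by the rows of $(B^T)^{-1}$ indexed by $O$. We write $M_k$ for its $k$th column, $M_S$ for the submatrix with columns in $S\subseteq V$, and $\col$ for column space. The matrix $M$ has rank $p$, and
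\[
X_O=M\epsilon,\qquad \Sigma=\sum_{k\in V}\sigma_k^2M_kM_k^T .
\]
We call $S$ \textit{independent} if $M_S$ has full column rank. With $e_i$ the $i$th coordinate vector, we put
\[
c(S)=\#\{i\in O: e_i\notin\col(M_S)\}.
\]
\end{dfn}

If all errors outside $S$ were zero, the observed variables would satisfy some exact linear relations. The number $c(S)$ counts the variables that appear in at least one of them.

\subsection{Earlier Eigenvalue Bounds}

For $h=0$, the bound $\lambda_1\le\nabla_G+1$ follows from Theorem 1 and Lemma A.1.3 of \citet{dta1}, who identify $\Omega$ with the normalized Laplacian of a weighted hypergraph and extend a bound of \citet{mr}. For such Laplacians, \citet{jm} also bound the other eigenvalues by interlacing. Bounds on sums of eigenvalues in terms of degrees are known for unnormalized Laplacians of graphs and complexes \citep{bai,lew}. None of these results allows for marginalization.

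With hidden variables, $P$ is a Schur complement of the inverse covariance matrix of the complete network. It differs from a submatrix of that matrix by a term of rank at most $h$, a structure exploited by \citet{cpw}. This does not control $\Omega$, because the normalization changes too (see Section 4.2). The case $\nabla_G=1$ is an exception. A sum of positive semidefinite matrices with $2\times2$ supports is diagonally dominant after rescaling \citep{boman}, and Schur complements preserve diagonal dominance \citep{cm}. Together these facts give $\lambda_1\le2$ for any partially observed forest, so we do not claim that case as new. It is closely related to the walk-summability of \citet{mjw}.

Other constraints are known for particular latent structures. \citet{ld} test the polynomial constraints of a given latent tree. \citet{kela} give a semidefinite decomposition of the covariance matrix when all edges run from hidden sources to observed vertices. To our knowledge, the spectrum of the observed $\Omega$ has not previously been related to the in-degrees of a general DAG with hidden vertices.

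\subsection{Some Matrix Algebra and Probability}

We use the Cauchy--Binet formula, the Courant--Fischer theorem and Weyl's inequalities without comment, and write $\preceq$ for the positive semidefinite order. A vector $x$ is \textit{majorized} by $y$ if the two have equal sums and, for each $j$, the $j$ largest entries of $x$ sum to at most the $j$ largest entries of $y$. By Rado's theorem, this holds exactly when $x$ is a convex combination of permutations of $y$ \citep{moa}.

Let $Z$ be an $s\times|V|$ matrix with orthonormal rows. The numbers $\det(Z_S)^2$ form a probability distribution on the $s$-element subsets $S$ of $V$, called the \textit{determinantal measure} of the row space of $Z$. The next lemma is the stochastic domination theorem of \citet[Section 6 and Theorem 8.1]{lyons}, written as a coupling by the theorem of \citet{strassen}.

\begin{lem}[\citealp{lyons}]\label{lem:lyons}
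If $L\subseteq L'$ are subspaces of $\mathbb R^V$, there are random sets $S\subseteq S'$ whose distributions are the determinantal measures of $L$ and $L'$.
\end{lem}

\section{Main Results}

Section 3.1 gives the inequalities and Section 3.2 their converse. Section 3.3 treats a fixed network, and Section 3.4 turns to inference from a sample.

\subsection{The In-Degree Inequalities}

The following theorem is proved in Sections A.1 and A.2.

\begin{thm}\label{thm:main}
For every partially observed linear BN with $h$ hidden vertices, and all $1\le a\le b\le p$,
\begin{equation}\label{eq:main}
\sum_{i=a}^{b}(\lambda_i-2)\ \le\ \sum_{i=a}^{b+h}(d_i-1)_+ .
\end{equation}
\end{thm}

By continuity, the theorem also allows some error variances to be zero, provided $\Sigma$ is non-singular. Taking $b$ to be the number of eigenvalues above $d+1$, or above $2$, gives the two forms that are most useful in practice.

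\begin{cor}\label{cor:main}
\textup{(i)} If $\nabla_G\le d$, where $d\ge1$, then
\[
\sum_{i}(\lambda_i-d-1)_+\le h(d-1).
\]
In particular, $\lambda_1\le d+1+h(d-1)$.

\noindent\textup{(ii)} Whatever the number of hidden vertices, for every $a\ge1$,
\[
\sum_{i\ge a}(\lambda_i-2)_+\le\sum_{i\ge a}(d_i-1)_+ .
\]
In particular, $r(G)\ge\sum_i(\lambda_i-2)_+$, and $G$ has at least as many reticulations as $\Omega$ has eigenvalues above $2$.
\end{cor}

The allowance $h(d-1)$ in part (i) is shared by the whole spectrum. For instance, suppose that five eigenvalues equal $3.8$ and that no vertex has more than two parents. The bound on $\lambda_1$ shows that at least one variable is hidden, while the bound on the sum shows that at least four are.

\begin{prop}\label{prop:sharp}
Let $h\ge0$, $q\ge h+1$ and $d_1\ge\dots\ge d_q\ge1$ be integers. There is a sequence of networks with $h$ hidden vertices and non-zero in-degrees $d_1,\dots,d_q$ whose spectra converge to
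\[
\Big(2+\sum_{i=1}^{h+1}(d_i-1),\ d_{h+2}+1,\ \dots,\ d_q+1,\ 0,\dots,0\Big).
\]
\end{prop}

In this limit, \eqref{eq:main} is an equality for $a=1$ and every $b\le q-h$ at once. Hence Corollary \ref{cor:main}(i) is sharp for every $d$ and $h$, and the bound on $r(G)$ is sharp for every list of non-zero in-degrees.

\subsection{A Converse}

Usually $h$ is unknown, and only part (ii) of Corollary \ref{cor:main} is available. We now show that it extracts almost everything that the eigenvalues above $2$ can say about the in-degrees.

\begin{dfn}
Let $\Delta_1\ge\dots\ge\Delta_q\ge2$ be integers. A network \textit{has caps} $(\Delta_1,\dots,\Delta_q)$ if $d_i\le\Delta_i$ for $i\le q$ and $d_i\le1$ for $i>q$. A list $\mu_1\ge\dots\ge\mu_m>2$ is \textit{attainable} with these caps if there is a sequence of partially observed linear BNs with these caps, each with exactly $m$ eigenvalues above $2$, along which $(\lambda_1,\dots,\lambda_m)\to(\mu_1,\dots,\mu_m)$. The numbers $p$ and $h$ are unrestricted.
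\end{dfn}

\begin{thm}\label{thm:converse}
If $\mu_1\ge\dots\ge\mu_m>2$ is attainable with caps $(\Delta_1,\dots,\Delta_q)$, then $m\le q$ and
\begin{equation}\label{eq:tail}
\sum_{i=a}^m(\mu_i-2)\le\sum_{i=a}^q(\Delta_i-1),\qquad a=1,\dots,m.
\end{equation}
Conversely, if $m\le q$ and \eqref{eq:tail} holds, then the list is attainable with caps $(\Delta_1+2,\dots,\Delta_q+2)$, by Gaussian networks with at most $2q$ hidden vertices.
\end{thm}

The gap between the two directions is two parents per reticulation, independently of $q$ and of the sizes of the caps, and no new reticulations are needed. The conditions \eqref{eq:tail} have the form of those in the Schur--Horn theorem \citep{horn}, with in-degrees in the role of diagonal entries. The proof, in Section A.3, adapts the plane rotation constructions of \citet{bm} and \citet{cl}. The additional observation is that, in a suitable order, the rotations can be carried out by hidden variables that each have at most one parent.

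\subsection{The Spectra of a Fixed Network}

Theorem \ref{thm:main} uses only the in-degrees. When the graph, the weights and the hidden set are all given, every convex constraint on the spectrum can be found exactly.

\begin{dfn}
An \textit{ordered basis} is a sequence $\mathbf k=(k_1,\dots,k_p)$ of vertices for which $M_{\mathbf k}=[M_{k_1},\dots,M_{k_p}]$ is invertible. Its \textit{profile} is the vector $\pi(\mathbf k)\in\mathbb Z^p$ whose $j$th entry is the number of columns of $M_{\mathbf k}^{-1}$ that have their first non-zero entry in row $j$.
\end{dfn}

If $h=0$ and all edge weights are non-zero, then $M^{-1}=B^T$ and the profile has a simple meaning. List the families $\{k\}\cup pa(k)$ in the order $\mathbf k$. Then $\pi_j(\mathbf k)$ is the number of vertices that appear for the first time in the $j$th family.

\begin{thm}\label{thm:polytope}
Fix $A$ and $O$, and let the error variances range over all positive values. The closed convex hull of the resulting spectra and their permutations equals the convex hull of the profiles and their permutations. Moreover, each profile, sorted in decreasing order, is a limit of spectra. Consequently, for every continuous convex function $\phi$ on $[0,p]$,
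\[
\sup_{\sigma}\ \sum_{i=1}^p\phi(\lambda_i)=\max_{\mathbf k}\ \sum_{j=1}^p\phi\big(\pi_j(\mathbf k)\big).
\]
\end{thm}

If the weights vary too, the largest possible eigenvalue sums can be read from the graph. Say that $S\subseteq V$ is \textit{linked into} $U\subseteq O$ if there are $|S|$ vertex-disjoint directed paths, possibly of length zero, that start in $S$ and end in $U$.

\begin{cor}\label{cor:graph}
For every DAG $G$, every observed set $O$ and every $1\le j\le p$,
\[
\sup_{A,\sigma}\ (\lambda_1+\dots+\lambda_j)=\max_{S\subseteq V,\ |S|=p-j}\#\{i\in O: S\text{ is linked into }O\setminus\{i\}\}.
\]
For $h=0$ this is the largest number of vertices covered by $j$ families.
\end{cor}

Both results are proved in Section A.4.

\subsection{Inference}

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the spectrum computed from the sample covariance matrix of $n>p$ independent observations of $X_O$. Let $\kappa_\alpha$ be the $1-\alpha$ quantile of the condition number of a $p\times p$ Wishart matrix with identity scale and $n-1$ degrees of freedom. It depends only on $n$, $p$ and $\alpha$, and can be simulated.

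\begin{prop}\label{prop:test}
Suppose that the errors are Gaussian. With probability at least $1-\alpha$, all the inequalities of Theorem \ref{thm:main} and Corollary \ref{cor:main} hold simultaneously with $\hat\lambda_i/\kappa_\alpha$ in place of $\lambda_i$. If $\rho=\big(\sqrt p+\sqrt{2\log(2/\alpha)}\big)/\sqrt{n-1}$ is less than $1$, then $\kappa_\alpha\le(1+\rho)^2/(1-\rho)^2$.
\end{prop}

Thus
\[
\sum_i\Big(\frac{\hat\lambda_i}{\kappa_\alpha}-2\Big)_+
\qquad\text{and}\qquad
\frac1{d-1}\sum_i\Big(\frac{\hat\lambda_i}{\kappa_\alpha}-d-1\Big)_+
\]
are lower confidence bounds, the first for $r(G)$ and the second for $h$ under the assumption $\nabla_G\le d$ with $d\ge2$. The eigenvalues need not be distinct. The short proof is in Section A.5.

\section{Three Examples}

All edge weights in this section equal $1$, and $J$ denotes a matrix of ones.

\subsection{A Hidden Intermediate}

Let $X_1,X_2,X_3$ be observed roots of variance $4$. Let $U=X_1+X_2+\epsilon_U$ be hidden and $X_4=U+X_3+\epsilon_4$ be observed, with both errors of variance $1$. Then $P=\frac14\mathrm{diag}(1,1,1,0)+\frac12ss^T$ with $s=(1,1,1,-1)^T$, and
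\[
\lambda_1=(5+\sqrt{22})/3\approx3.23 .
\]
The bound for fully observed networks would give $\nabla_G\ge3$, although $\nabla_G=2$. Corollary \ref{cor:main} gives $r(G)\ge2$, and gives $h\ge1$ if $\nabla_G\le2$. These are the true values.

\subsection{A Hidden Common Parent}

Let one hidden root have $d\ge2$ observed children with unit error variances, and give each child $d-1$ observed root parents of its own. Then $\nabla_G=d$. Let the variances of all the roots tend to infinity. The inverse covariance matrix of the $d$ differences between a child and the sum of its observed parents tends to $I-J/d$. Each difference involves $d$ observed variables, so $d-1$ eigenvalues of $\Omega$ tend to
\[
\frac{d^2}{d-1}=d+1+\frac1{d-1}.
\]
A single hidden variable can therefore push $d-1$ eigenvalues past $d+1$, even though it changes the inverse covariance matrix by a term of rank one. Counting the eigenvalues above $d+1$ would not give a lower bound for $h$.

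\subsection{A Hidden Star}

\citet[Theorem 3]{dta1} show that the spectrum of a fully observed forest is symmetric about $1$, and suggest a second test based on this symmetry. Take a hidden root with three observed children and all error variances equal to $1$. Then $P=I-J/4$ and $\lambda=(4/3,4/3,1/3)$. So of the two spectral consequences of $\nabla_G=1$, the bound $\lambda_1\le2$ survives the hiding of variables and the symmetry does not.

\section{Discussion and Future Work}

The spectrum of $\Omega$ remains informative when part of a linear BN is unobserved. An eigenvalue above $2$ still proves that some vertex has two or more parents, although that vertex may be hidden. A very large eigenvalue no longer proves that any one vertex has many parents. It bounds the total number of additional parents, and Theorem \ref{thm:main} says how many hidden variables are needed to spread that total over several vertices.

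The results have three limitations. First, Theorem \ref{thm:polytope} describes the convex hull of a set of spectra rather than the set itself, and Theorem \ref{thm:converse} concerns only eigenvalues above $2$. The smaller eigenvalues may carry further information, and we have not determined whether the gap of two parents can be reduced.

Second, our extremal networks have widely separated error variances. With weak edges, $\Omega$ is close to the identity whatever the graph, so small eigenvalues are not evidence of sparsity.

Third, Proposition \ref{prop:test} is conservative. Its correction factor tends to $1$ when $n\to\infty$ and $p/n\to0$, but it is of no practical use when $n$ is close to $p$, as in the psoriasis data. Extending the bias corrections of \citet{dta2} to sums of eigenvalues would be a natural next step.

\appendix
\section{Proofs}

\subsection{Two Bounds on $c(S)$}

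We first show that a sum of the largest eigenvalues is at most the expectation of $c(S)$ for a suitable random set $S$. We then bound $c(S)$ by counting non-zero entries of $B$.

Let $F$ be the $p\times|V|$ matrix with columns $\sigma_k\Sigma^{-1/2}M_k$, so that $FF^T=I_p$. Let
\[
v_i=\Sigma^{-1/2}e_i/\sqrt{P_{ii}},\qquad i\in O.
\]
These are unit vectors with Gram matrix $\Omega$, so $\Psi=\sum_iv_iv_i^T$ has eigenvalues $\lambda_1,\dots,\lambda_p$. Also, $e_i\in\col(M_S)$ if and only if $v_i\in\col(F_S)$.

Fix an orthonormal eigenbasis of $\Psi$, and let $W_s$ be the $p\times s$ matrix of the eigenvectors belonging to $\lambda_{p-s+1},\dots,\lambda_p$. The matrix $W_s^TF$ has orthonormal rows. Let $S_s$ be a random set with the corresponding determinantal measure,
\[
\Pr[S_s=S]=\det(W_s^TF_S)^2,\qquad |S|=s,
\]
and let $S_0=\emptyset$. Every set of positive probability is independent.

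\begin{lem}\label{lem:random}
For $1\le j\le p$ we have $\lambda_1+\dots+\lambda_j\le\E[c(S_{p-j})]$.
\end{lem}

\noindent\textbf{Proof:}
For $j=p$ both sides equal $p$. Otherwise let $s=p-j$ and $W=W_s$. Fix a unit vector $v\in\mathbb R^p$, and put $\bar W=(I-vv^T)W$ and $\gamma=1-\|W^Tv\|^2\ge0$. Both $W^T\bar W$ and $\bar W^T\bar W$ equal $I-W^Tvv^TW$, which has determinant $\gamma$. Since $FF^T=I$, the Cauchy--Binet formula gives
\[
\sum_{|S|=s}\det(W^TF_S)\det(\bar W^TF_S)=\gamma,
\qquad
\sum_{|S|=s}\det(\bar W^TF_S)^2=\gamma .
\]
If $v=F_Sy$ for some $y$, then $y\ne0$ and $\bar W^TF_Sy=\bar W^Tv=0$, so $\det(\bar W^TF_S)=0$. The first sum may therefore be restricted to the sets with $v\notin\col(F_S)$. The Cauchy--Schwarz inequality now gives $\gamma^2\le\gamma\Pr[v\notin\col(F_{S_s})]$, and hence
\[
\Pr[v\notin\col(F_{S_s})]\ge1-\|W^Tv\|^2 .
\]
Summing over $v=v_1,\dots,v_p$, we obtain
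\[
\E[c(S_s)]\ge p-\tr(W^T\Psi W)=\lambda_1+\dots+\lambda_j.\quad\blacksquare
\]

\begin{lem}\label{lem:count}
If $S$ is independent and $|S|=p-j$, then $c(S)\le2j+\sum_{i=1}^{j+h}(d_i-1)_+$.
\end{lem}

\noindent\textbf{Proof:}
Let $L=\col(M_S)^\perp\subseteq\mathbb R^p$. It has dimension $j$, and $c(S)$ counts the $i\in O$ for which some $y\in L$ has $y_i\ne0$.

By the definition of $M$, the equation $z=M^Ty$ is equivalent to $(Bz)_O=y$ and $(Bz)_H=0$. Thus $M^T$ maps $L$ bijectively onto
\[
\mathcal Z=\{z\in\mathbb R^V: z_S=0,\ (Bz)_H=0\}.
\]
Let $T$ be the union of the supports of the vectors in $\mathcal Z$. It is disjoint from $S$, so $|T|\le j+h$. After deleting the coordinates outside $T$, the space $\mathcal Z$ is the kernel of the submatrix $B_{H,T}$. This submatrix therefore has rank $|T|-j$, and so has at least $|T|-j$ non-zero rows.

We count the non-zero entries of $B$ in the columns $T$. Each non-zero row of $B_{H,T}$ contains at least two, because a lone entry in column $k$ would force $z_k=0$ throughout $\mathcal Z$, contrary to $k\in T$. Each observed row counted by $c(S)$ contains at least one, because $(Bz)_i\ne0$ for some $z\in\mathcal Z$. Column $k$ contains at most $|pa(k)|+1$. Hence
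\[
c(S)+2(|T|-j)\le\sum_{k\in T}\big(|pa(k)|+1\big),
\]
that is, $c(S)\le2j+\sum_{k\in T}(|pa(k)|-1)$. The result follows from $|T|\le j+h$. $\blacksquare$

\subsection{The In-Degree Inequalities}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
For $a=1$, combine Lemmas \ref{lem:random} and \ref{lem:count} with $j=b$.

For $a>1$, let $R$ be a set of $a-1$ vertices of largest in-degree. The inverse covariance matrix of the complete network is $K=\sum_{k\in V}\sigma_k^{-2}B_kB_k^T$, where $B_k$ is the $k$th column of $B$. For $\delta>0$, put
\[
K'=K+\delta\sum_{k\in R}e_ke_k^T,
\qquad
K''=\sum_{k\notin R}\sigma_k^{-2}B_kB_k^T+\delta\sum_{k\in R}e_ke_k^T .
\]
Then $K''$ belongs to the linear BN in which the edges into $R$ are deleted and the vertices of $R$ have variance $1/\delta$. The in-degrees of that network are $d_a,d_{a+1},\dots,d_{p+h}$, followed by zeros. The difference $K'-K''$ is positive semidefinite of rank at most $a-1$.

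Let $P'=\big(((K')^{-1})_{OO}\big)^{-1}$, with diagonal part $D'$ and normalization $\Omega'$. Define $P''$, $D''$ and $\Omega''$ in the same way from $K''$. Inversion reverses the order of two positive definite matrices and preserves the rank of their difference. Passing to a principal submatrix preserves the order and cannot increase that rank. Hence $P'-P''$ is positive semidefinite of rank at most $a-1$.

In particular, the diagonal matrix $C=(D'')^{1/2}(D')^{-1/2}$ satisfies $C^2\preceq I$, and $\Omega'-C\Omega''C$ has rank at most $a-1$. The matrix $C\Omega''C$ has the same eigenvalues as $(\Omega'')^{1/2}C^2(\Omega'')^{1/2}\preceq\Omega''$. Therefore
\[
\lambda_{i+a-1}(\Omega')\le\lambda_i(C\Omega''C)\le\lambda_i(\Omega''),\qquad 1\le i\le p-a+1 .
\]
Applying the case already proved to $\Omega''$ gives
\[
\sum_{i=a}^b\big(\lambda_i(\Omega')-2\big)\le\sum_{i=1}^{b-a+1}\big(\lambda_i(\Omega'')-2\big)\le\sum_{i=a}^{b+h}(d_i-1)_+ .
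\]
Finally, $\Omega'\to\Omega$ as $\delta\to0$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:sharp}:}
Take vertices $w_1,\dots,w_q$ with unit error variances, join the first $h+1$ in a path $w_1\to\dots\to w_{h+1}$, and hide $w_1,\dots,w_h$. Give each $w_i$ enough observed root parents of its own to bring its in-degree to $d_i$. Let all weights be $1$ and all roots have variance $1/\delta$.

The component containing $w_{h+1}$ has $2+\sum_{i\le h+1}(d_i-1)$ observed vertices, and for $i>h+1$ the component containing $w_i$ has $d_i+1$. In each component, the one observed non-root minus the sum of the roots is independent of the roots, with variance $\tau=h+1$ or $\tau=1$ respectively. The corresponding block of $P$ is therefore $\tau^{-1}ss^T+\delta\Pi$, where $s$ has entries $\pm1$ and $\Pi$ is the coordinate projection onto the roots. As $\delta\to0$, the block of $\Omega$ tends to $ss^T$, whose only non-zero eigenvalue is the size of the block. $\blacksquare$

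\subsection{The Converse}

The following lemma constructs a random vector whose inverse covariance matrix has prescribed large eigenvalues and an integer diagonal, and whose coordinates depend sparsely on a forest.

\begin{lem}\label{lem:rotate}
Let $u_1\ge\dots\ge u_q\ge1$ be integers, and let $x_1,\dots,x_q\ge1$ satisfy $\sum_{i\ge a}x_i\le\sum_{i\ge a}u_i$ for every $a$. Then for some $q'$ with $q\le q'\le2q$ there are a Gaussian linear BN $U$ on $q'$ vertices, with all in-degrees at most $1$, and a vector $Y=(Y_1,\dots,Y_{q'})$ with inverse covariance matrix $Q$, such that:
\begin{enumerate}
\item[\textup{(a)}] the eigenvalues of $Q$ are $x_1,\dots,x_q$ and $q'-q$ numbers in $(0,1)$;
\item[\textup{(b)}] for $i\le q$, we have $Q_{ii}\in\{1,\dots,u_i\}$, and $Y_i$ is a linear combination of at most two coordinates of $U$;
\item[\textup{(c)}] for $i>q$, we have $Q_{ii}=1$, and $Y_i$ is a coordinate of $U$.
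\end{enumerate}
\end{lem}

\noindent\textbf{Proof:}
Start with independent $Y_i\sim N(0,1/x_i)$, so that $Q=\mathrm{diag}(x)$. We apply a sequence of plane rotations to pairs of coordinates of $Y$. Each conjugates $Q$ by the same rotation, and so preserves its eigenvalues. Call an index \textit{fresh} if it has not yet been rotated. If $i$ or $j$ is fresh, then $Q_{ij}=0$, and a rotation of $(Y_i,Y_j)$ by the angle $\theta$ changes $(Q_{ii},Q_{jj})$ to
\[
(Q_{ii}-\tau,\ Q_{jj}+\tau),\qquad \tau=(Q_{ii}-Q_{jj})\sin^2\theta .
\]
The other diagonal entries are unchanged. So any amount $\tau$ with $0<\tau<Q_{ii}-Q_{jj}$ can be transferred from $i$ to $j$ by a rotation with $\sin\theta\cos\theta\ne0$.

\smallskip
\noindent\textit{First stage.} Call $i$ \textit{high}, \textit{exact} or \textit{low} according as $Q_{ii}$ is greater than, equal to or less than $u_i$. We maintain the inequalities
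\begin{equation}\label{eq:inv}
\sum_{l\ge a}(u_l-Q_{ll})\ge0,\qquad a=1,\dots,q.
\end{equation}
While a high index exists, let $i$ be the largest high index and $j$ the largest low index. By \eqref{eq:inv} with $a=i$, the index $j$ exists and $j>i$. Transfer
\[
\tau=\min(Q_{ii}-u_i,\ u_j-Q_{jj})
\]
from $i$ to $j$. Since $u_i\ge u_j$, we have $Q_{ii}-Q_{jj}\ge2\tau>\tau>0$. The sums in \eqref{eq:inv} with $a\le i$ do not change, and those with $a>i$ still have only non-negative terms.

After the step, at least one of $i$ and $j$ is exact, and no index has newly become high or low. If the other one is not exact, it is still the largest index of its kind, so it takes part in the next step if there is one. By induction, at any time at most one index is neither fresh nor exact. Hence every step involves a fresh index, as the transfer requires. After at most $q$ steps there is no high index. At that point $1\le Q_{ii}\le u_i$ for all $i$, the lower bound holding because all eigenvalues of $Q$ are at least $1$.

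\smallskip
\noindent\textit{Second stage.} For each $i\le q$ for which $t=Q_{ii}$ is not an integer, append a new independent Gaussian coordinate $Y_{i'}$ with inverse variance $1-(t-\lfloor t\rfloor)\in(0,1)$. Transfer $t-\lfloor t\rfloor$ from $i$ to the fresh index $i'$, which is possible because $t>1$. Now $Q_{ii}=\lfloor t\rfloor$ and $Q_{i'i'}=1$. This establishes (a) and the claims about the diagonal.

\smallskip
\noindent\textit{The network $U$.} Each rotation has two input variables and two output variables. Mark one output as follows. In the first stage, mark the output whose index is not exact, or either one if both are exact. In the second stage, mark the output with index $i'$. An unmarked output is never rotated again.

Go through the rotations in order. In each, let $f$ be a fresh input and $g$ the other input. Either $g$ is a marked output of an earlier rotation, and is already a vertex of $U$, or $g$ is fresh, in which case we make it a root of $U$. The marked output is $g'=\alpha g+\beta f$ with $\beta\ne0$. Make it a vertex of $U$ with the single parent $g$ and the error $\beta f$. The unmarked output is a linear combination of $g$ and $f$, and hence of $g$ and $g'$. Finally, make every coordinate that was never rotated an isolated root of $U$.

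Each of the $q'$ original independent variables supplies the error term of exactly one vertex. So $U$ is a linear BN on $q'$ vertices with in-degrees at most $1$, and (b) and (c) hold. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:converse}:}
The first statement follows from Corollary \ref{cor:main}(ii) by passing to the limit.

For the converse, put $u_i=\Delta_i+1$ and $x=(\mu_1,\dots,\mu_m,1,\dots,1)\in\mathbb R^q$. By \eqref{eq:tail} we have $\sum_{i\ge a}(x_i-2)\le\sum_{i\ge a}(u_i-2)$ for every $a$, so Lemma \ref{lem:rotate} applies. The vertices of $U$ will be the hidden vertices.

For each $i\le q'$, let $\ell_i=Q_{ii}$ and create a group of $\ell_i$ observed vertices. The group consists of $\ell_i-1$ Gaussian roots $X_{i,1},\dots,X_{i,\ell_i-1}$ of variance $1/\delta$, together with
\[
X_{i,\ell_i}=\sqrt{\ell_i}\,(Y_i+\xi_i)-\sum_{l<\ell_i}X_{i,l},
\]
where $\xi_i\sim N(0,\delta)$. The roots and the $\xi_i$ are independent of each other and of $U$. For $i\le q$, the last vertex of the group has at most $(\ell_i-1)+2\le\Delta_i+2$ parents. For $i>q$ it has one parent. So the network has the required caps.

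Let $\Gamma$ be the $q'\times p$ matrix whose $i$th row equals $\ell_i^{-1/2}$ on group $i$ and $0$ elsewhere. Its rows are orthonormal, and $\Gamma X_O=Y+\xi$ is independent of the observed roots. Since $\Gamma X_O$ and those roots together form an invertible linear transformation of $X_O$,
\[
P=\Gamma^T(Q^{-1}+\delta I)^{-1}\Gamma+\delta\Pi,
\]
where $\Pi$ is the coordinate projection onto the observed roots. As $\delta\to0$, $P$ tends to $\Gamma^TQ\Gamma$, whose diagonal entries are $Q_{ii}/\ell_i=1$. Hence $\Omega$ has the same limit. The eigenvalues of this limit are those of $Q$ together with zeros, that is, $\mu_1,\dots,\mu_m$ and numbers in $[0,1]$. $\blacksquare$

\subsection{The Spectra of a Fixed Network}

Column $i$ of $M_{\mathbf k}^{-1}$ lists the coordinates of $e_i$ in the basis $M_{k_1},\dots,M_{k_p}$. Therefore
\begin{equation}\label{eq:profile}
\pi_1(\mathbf k)+\dots+\pi_j(\mathbf k)=c(\{k_{j+1},\dots,k_p\}),\qquad 1\le j\le p .
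\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:polytope}:}
Fix the error variances, and consider the random sets $S_s$ of Section A.1. The row spaces of the matrices $W_s^TF$ increase with $s$. By Lemma \ref{lem:lyons}, each pair $S_s,S_{s+1}$ can be coupled so that $S_s\subseteq S_{s+1}$. Joining these couplings in a Markov chain gives $S_0\subset S_1\subset\dots\subset S_p$ on one probability space.

Let $k_j$ be the element of $S_{p-j+1}\setminus S_{p-j}$. Since $S_p$ is independent, $\mathbf k$ is a random ordered basis. By Lemma \ref{lem:random} and \eqref{eq:profile},
\[
\lambda_1+\dots+\lambda_j\le\E[\pi_1(\mathbf k)]+\dots+\E[\pi_j(\mathbf k)]
\]
for every $j$, with equality for $j=p$. Thus $\lambda$ is majorized by $\E[\pi(\mathbf k)]$. By Rado's theorem, $\lambda$ is a convex combination of permuted profiles.

For the reverse inclusion, fix an ordered basis $\mathbf k$ and $t>0$. Set $\sigma_{k_j}=t^{-j}$ and let all the other error variances tend to $0$. The matrix $\Sigma$ has an invertible limit, and $P$ tends to the Gram matrix of the columns of
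\[
\mathrm{diag}(t,t^2,\dots,t^p)\,M_{\mathbf k}^{-1}.
\]
So $\Omega$ tends to the Gram matrix of the same columns scaled to unit length. Now let $t\to0$. A scaled column whose first non-zero entry is in row $j$ tends to $\pm e_j$. The limiting Gram matrix therefore has the same eigenvalues as $\sum_j\pi_j(\mathbf k)e_je_j^T$, and the sorted profile lies in the closure of the set of spectra.

This proves that the two convex hulls are equal. The last claim follows because $x\mapsto\sum_i\phi(x_i)$ is continuous, convex and invariant under permutations. $\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:graph}:}
For fixed $A$, the supremum of $\lambda_1+\dots+\lambda_j$ over $\sigma$ equals the maximum of $c(S)$ over independent sets of size $p-j$. The upper bound is Lemma \ref{lem:random}. For the lower bound, extend $S$ to an ordered basis with $S$ in the last positions, and use \eqref{eq:profile} and Theorem \ref{thm:polytope}.

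A set $S$ is independent with $e_i\notin\col(M_S)$ exactly when $M_{O\setminus\{i\},S}$ has full column rank. By the Lindstr\"om--Gessel--Viennot lemma \citep[see][]{std}, a minor of $M$ with row set $U$ and column set $S$ is a signed sum of products of edge weights, over the systems of vertex-disjoint directed paths from $S$ onto $U$. If there is no such system, the minor vanishes. If there is one, the minor is a non-zero polynomial in the weights, since it equals $\pm1$ when the edges of that system have weight $1$ and all others have weight $0$.

Hence full column rank implies that $S$ is linked into $O\setminus\{i\}$. Outside the zero set of finitely many non-zero polynomials in $A$, the converse holds for all $S$ and $i$ at once. This gives the formula. The case $h=0$ follows from \eqref{eq:profile} and the description of profiles by families in Section 3.3. $\blacksquare$

\subsection{Inference}

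\noindent\textbf{Proof of Proposition \ref{prop:test}:}
The sample covariance matrix is $n^{-1}\Sigma^{1/2}\mathcal W\Sigma^{1/2}$, where $\mathcal W$ is Wishart with identity scale and $n-1$ degrees of freedom. Let $w_-$ and $w_+$ be the extreme eigenvalues of $\mathcal W$. The sample versions of $P$ and $D$ satisfy
\[
\frac n{w_+}P\preceq\hat P\preceq\frac n{w_-}P,
\qquad\text{and hence}\qquad
\hat D\succeq\frac n{w_+}D .
\]
So $y^T\hat Py/y^T\hat Dy\le(w_+/w_-)\,y^TPy/y^TDy$ for every $y\ne0$, and the Courant--Fischer theorem gives $\hat\lambda_i\le(w_+/w_-)\lambda_i$ for every $i$. Therefore $\hat\lambda_i/\kappa_\alpha\le\lambda_i$ for all $i$ with probability at least $1-\alpha$. The left sides of the inequalities in question are non-decreasing in each $\lambda_i$, which proves the first claim.

By \citet[Theorem II.13]{ds}, each of the events
\[
\sqrt{w_+}>\sqrt{n-1}+\sqrt p+t
\qquad\text{and}\qquad
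\sqrt{w_-}<\sqrt{n-1}-\sqrt p-t
\]
has probability at most $e^{-t^2/2}$. Taking $t=\sqrt{2\log(2/\alpha)}$ gives the bound on $\kappa_\alpha$. $\blacksquare$

\begin{thebibliography}{99}

\bibitem[Bai(2011)]{bai}
H.~Bai. The Grone--Merris conjecture. \textit{Trans. Amer. Math. Soc.}, 363:4463--4474, 2011.

\bibitem[Bendel and Mickey(1978)]{bm}
R.~B. Bendel and M.~R. Mickey. Population correlation matrices for sampling experiments. \textit{Comm. Statist. Simulation Comput.}, 7:163--182, 1978.

\bibitem[Boman et~al.(2005)]{boman}
E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor width and symmetric $H$-matrices. \textit{Linear Algebra Appl.}, 405:239--248, 2005.

\bibitem[Carlson and Markham(1979)]{cm}
D.~Carlson and T.~L. Markham. Schur complements of diagonally dominant matrices. \textit{Czechoslovak Math. J.}, 29:246--251, 1979.

\bibitem[Chan and Li(1983)]{cl}
N.~N. Chan and K.-H. Li. Diagonal elements and eigenvalues of a real symmetric matrix. \textit{J. Math. Anal. Appl.}, 91:562--566, 1983.

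\bibitem[Chandrasekaran et~al.(2012)]{cpw}
V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Latent variable graphical model selection via convex optimization. \textit{Ann. Statist.}, 40:1935--1967, 2012.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\bibitem[Duttweiler et~al.(2023a)]{dta1}
L.~Duttweiler, S.~W. Thurston, and A.~Almudevar. Spectral Bayesian network theory. \textit{Linear Algebra Appl.}, 2023. Numbering follows arXiv:2210.07962.

\bibitem[Duttweiler et~al.(2023b)]{dta2}
L.~Duttweiler, S.~W. Thurston, and A.~Almudevar. Testing sparsity assumptions in Bayesian networks. arXiv:2307.06406, 2023.

\bibitem[Horn(1954)]{horn}
A.~Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \textit{Amer. J. Math.}, 76:620--630, 1954.

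\bibitem[Jost and Mulas(2020)]{jm}
J.~Jost and R.~Mulas. Normalized Laplace operators for hypergraphs with real coefficients. arXiv:2010.10100, 2020.

\bibitem[Kela et~al.(2017)]{kela}
A.~Kela, K.~von Prillwitz, J.~{\AA}berg, R.~Chaves, and D.~Gross. Semidefinite tests for latent causal structures. arXiv:1701.00652, 2017.

\bibitem[Leung and Drton(2018)]{ld}
D.~Leung and M.~Drton. Algebraic tests of general Gaussian latent tree models. arXiv:1810.11526, 2018.

\bibitem[Lew(2025)]{lew}
A.~Lew. Sums of Laplacian eigenvalues and sums of degrees. arXiv:2508.04209, 2025.

\bibitem[Lyons(2003)]{lyons}
R.~Lyons. Determinantal probability measures. \textit{Publ. Math. IH\'ES}, 98:167--212, 2003.

\bibitem[Malioutov et~al.(2006)]{mjw}
D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \textit{J. Mach. Learn. Res.}, 7:2031--2064, 2006.

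\bibitem[Marshall et~al.(2011)]{moa}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \textit{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

\bibitem[Mulas and Reff(2020)]{mr}
R.~Mulas and N.~Reff. Spectra of complex unit hypergraphs. arXiv:2011.10458, 2020.

\bibitem[Pickrell and Pritchard(2012)]{pp}
J.~K. Pickrell and J.~K. Pritchard. Inference of population splits and mixtures from genome-wide allele frequency data. \textit{PLoS Genetics}, 8:e1002967, 2012.

\bibitem[Strassen(1965)]{strassen}
V.~Strassen. The existence of probability measures with given marginals. \textit{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem[Sullivant et~al.(2010)]{std}
S.~Sullivant, K.~Talaska, and J.~Draisma. Trek separation for Gaussian graphical models. \textit{Ann. Statist.}, 38:1665--1685, 2010.

\end{thebibliography}

\end{document}
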